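# COUNTING REAL BIPROPORTIONAL MATRICES WITH GIVEN MARGINALS

Claude

*Autonomous unpublished manuscript*

## 1. BACKGROUND

An out-of-date input-output table is commonly revised by multiplying its rows and columns by factors chosen to reproduce current totals. If $A$ is the old $m\times n$ table and $\hat x$ denotes the diagonal matrix formed from a vector $x$, the revised table is the biproportional matrix $\hat rA\hat s$. For nonnegative $A$, Bacharach [2] proved that at most one nonnegative matrix of this kind has prescribed positive row and column sums $u,v$. He imposes nonnegativity as a separate restriction, and his proof begins by using it to give all the multipliers one sign.

We ask how far uniqueness survives without that restriction. How many *real* matrices $\hat rA\hat s$ must fit the data? A positive matrix of rank one admits just one, but that case is degenerate. We consider *general* matrices, meaning real matrices none of whose minors vanish. Almost every matrix is general.

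The complex count is known. For general $A$ it is

$$D=\binom{m+n-2}{m-1},$$

the degree of the variety of matrices of rank one. Améndola et al. [1] and Clarke et al. [3] study this number as a maximum likelihood degree, and it appears in Rowland and Wu's work [9] on exact values of the nonnegative solution. For square matrices of order at least two, $D$ is even, so a general positive matrix has at least two real solutions, counted with multiplicity. We know of no better lower bound for these equations in earlier work.

Two neighbouring problems have been studied over the reals. Ranestad, Seigal and Wang [8] impose arbitrary linear conditions on a matrix of rank one. They show that there need be no real solution when $m$ and $n$ are even, and their experiments found systems with none for $m=n=3$ and with two for $m=n=5$. Soprunova and Sottile [10] obtain lower bounds for certain special systems. One of these is the factorization of a real polynomial into factors of given degrees, where the number $K_n$ below also occurs.

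Put

$$K_n=\binom{n-1}{(n-1)/2}\quad\text{for odd } n,\qquad K_n=0\quad\text{for even } n.$$

Let $\rho(n)$ be the least number of real solutions, counted with multiplicity, over all general positive $n\times n$ matrices and all positive marginals. Our main result, Theorem 3, is that for $n\ge2$

$$\rho(n)=\begin{cases}2,& n\text{ even},\\ K_n+2,& n\equiv3 \pmod 4,\\ K_n\ \text{ or }\ K_n+2,& n\equiv1\pmod 4.\end{cases}\tag{1}$$

We do not decide between the last two values. For each general matrix, the solutions are distinct for almost all marginals. Thus a general positive table with 30 or 32 sectors may have only one real solution besides Bacharach's. With 31 sectors, every such table has at least 155,117,522 real solutions for almost all positive marginals, and this number is attained.

The lower bound comes from a signed count, Theorem 1, which holds for general matrices of any shape. The upper bound is a construction, Theorem 2. Theorem 4 then identifies the general matrices for which uniqueness holds within every sign pattern.

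The method of Theorem 1 has two sources. The solutions are the critical points of $\prod_j(A^Tr)_j^{v_j}\prod_i r_i^{-u_i}$, and Varchenko [11] attached to the critical points of such products mutually orthogonal vectors whose squared lengths are Hessians. The use of a signature to bound a number of real solutions is taken from Mukhin and Tarasov's work on Schubert calculus [6]. We prove directly the case that we need. The principal new step is the construction of positive matrices that come within two of the resulting bound in every order.

## 2. THE UNRESTRICTED PROBLEM (A, u, v)

This section defines the problem and records the facts about its complex solutions that we shall use. Throughout, $m,n\ge2$. We write $\mathbf 1$ for a vector of ones, $e_i$ for a unit vector, and $A_{IJ}$ for a submatrix. Quotients of vectors are taken element by element. Marginals $(u,v)$ are always nonzero and satisfy $\sum u_i=\sum v_j$.

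DEFINITION. A *solution* of the unrestricted problem $(A,u,v)$ is a matrix $B=\hat rA\hat s$, with $r,s$ complex, such that $B\mathbf 1=u$ and $B^T\mathbf 1=v$; that is,

$$r_i(As)_i=u_i,\qquad s_j(A^Tr)_j=v_j\qquad\text{for all } i,j.\tag{2}$$

For general $A$, a solution determines $(r,s)$ up to the change $(cr,s/c)$. It is real exactly when $r,s$ can be taken real. If the marginals are positive, it has no zero element.

LEMMA 1. *If $A$ is general, $(A,u,v)$ has exactly $D$ solutions, counted with multiplicity. Under a small change of the marginals, each splits into nearby solutions of the same total multiplicity. For marginals outside a proper algebraic set, all solutions are simple.*

PROOF. The matrices $\hat rA\hat s$ form a cone linearly isomorphic to the cone over the Segre variety $\mathbb P^{m-1}\times\mathbb P^{n-1}$, which is smooth and has degree $D$ [5].

No nonzero member of the cone has zero marginals. If one did, and $I,J$ were the supports of $r,s$, then $A_{IJ}s_J=0$ and $A_{IJ}^Tr_I=0$. But $A_{IJ}$ has full rank, so either its rows or its columns are independent.

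Taking marginals is therefore a linear projection of the Segre variety to $\mathbb P^{m+n-2}$ from a centre disjoint from it. Such a projection is a finite branched covering of degree $D$ [7], and the assertions follow. ∎

A solution is simple precisely when the only first-order changes of $(r,s)$ preserving (2) are the multiples of $(r,-s)$. For real data, nonreal solutions come in conjugate pairs. A simple real solution therefore stays real under small real changes of the marginals. We write $N(A,u,v)$ for the number of real solutions, counted with multiplicity.

Now let $u,v>0$. For two solutions $B,B'$ put

$$H_{BB'}=\hat u-B\hat v^{-1}B'^T.$$

The rows and columns of this matrix sum to zero. Proportional changes $\alpha=\dot r/r$, $\beta=\dot s/s$ preserve (2) to first order when $\hat u\alpha+B\beta=0$ and $B^T\alpha+\hat v\beta=0$. Eliminating $\beta$ gives

$$B\text{ is simple if and only if the kernel of }H_{BB}\text{ is spanned by }\mathbf 1.\tag{3}$$

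DEFINITION. The *index* of a real solution $B$, written $\operatorname{ind}B$, is the number of negative eigenvalues of $H_{BB}$.

If $A>0$, there is a positive solution for all positive marginals [2, Corollaries 2, 4, 5]. Its index is zero, since $H_{BB}$ is then symmetric with zero row sums and negative off-diagonal elements.

## 3. A LOWER BOUND

Define

$$\chi(m,n)=\sum_k(-1)^k\binom{m-1}{k}\binom{n-1}{k}.$$

This is the coefficient of $t^{m-1}$ in $(1+t)^{m-1}(1-t)^{n-1}$. In particular,

$$\chi(n,n)=0\quad(n\text{ even}),\qquad \chi(n,n)=(-1)^{(n-1)/2}K_n\quad(n\text{ odd}).\tag{4}$$

THEOREM 1. *Let $A$ be general and $u,v>0$. If all solutions are simple, then*

$$\sum_{B\text{ real}}(-1)^{\operatorname{ind}B}=\chi(m,n).\tag{5}$$

*Whether or not they are simple, $N(A,u,v)\ge|\chi(m,n)|$. If also $A>0$, then*

$$N(A,u,v)\ge1+|\chi(m,n)-1|.\tag{6}$$

PROOF. We compute the signature of one quadratic form in two ways. By signature we mean the number of positive squares less the number of negative squares.

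Give $\mathbb R^m\oplus\mathbb R^n$ the bilinear form

$$\langle(\alpha,\beta),(\alpha',\beta')\rangle=\alpha^T\hat u\alpha'-\beta^T\hat v\beta'.$$

The vector $e=(\mathbf 1,\mathbf 1)$ is orthogonal to itself. Hence $E=e^\perp/\mathbb Re$ carries a nondegenerate form with $m-1$ positive and $n-1$ negative squares. The exterior power $\Lambda=\bigwedge^{m-1}E$ has dimension $D$ and carries the form

$$\langle a_1\wedge\dots\wedge a_{m-1},\,b_1\wedge\dots\wedge b_{m-1}\rangle=\det(\langle a_i,b_j\rangle).$$

Products of members of an orthogonal basis of $E$ make an orthogonal basis of $\Lambda$. Exactly $\binom{m-1}{k}\binom{n-1}{k}$ of them have $k$ factors of negative square. So $\Lambda$ has signature $\chi(m,n)$.

Extend these forms bilinearly to complex vectors. For a solution $B$, put $L_B\alpha=(\alpha,\hat v^{-1}B^T\alpha)$. Then $L_B\mathbf 1=e$ and

$$\langle L_B\alpha,L_{B'}\gamma\rangle=\alpha^TH_{BB'}\gamma.$$

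In particular $L_B\alpha$ is orthogonal to $e$, and we may define

$$\xi_B=L_Be_2\wedge\dots\wedge L_Be_m\in\Lambda\otimes\mathbb C.$$

The product $\langle\xi_B,\xi_{B'}\rangle$ is the minor of $H_{BB'}$ obtained by deleting the first row and column.

Suppose that $B=\hat rA\hat s$ and $B'=\hat r'A\hat s'$ are distinct, and take $\alpha=r'/r$. This vector is not constant, because $r$ determines $s$ by (2). Also by (2),

$$\hat v^{-1}B^T\alpha=\hat v^{-1}\hat sA^Tr'=s/s',\qquad B'(s/s')=\hat r'As=\hat u\alpha.$$

Thus $\alpha^TH_{BB'}=0$. The vector $\alpha-\alpha_1\mathbf 1$ is then a nonzero left null vector of $H_{BB'}$ with first element zero, and so $\langle\xi_B,\xi_{B'}\rangle=0$.

If $B$ is simple, then $\langle\xi_B,\xi_B\rangle\ne0$ by (3). When all solutions are simple, the $D$ vectors $\xi_B$ therefore form an orthogonal basis of $\Lambda\otimes\mathbb C$.

A real solution gives a real vector whose square has the sign $(-1)^{\operatorname{ind}B}$. For a conjugate pair, rescale one of the two vectors so that $\langle\xi,\xi\rangle=1$. Since $\langle\xi,\bar\xi\rangle=0$, the real and imaginary parts of $\xi$ are orthogonal, with squares $1/2$ and $-1/2$. The pair contributes nothing to the signature. This proves (5).

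When all solutions are simple, both inequalities follow from (5), the second because the positive solution contributes $+1$. Any positive marginals are a limit of positive marginals with only simple solutions. Limits of real solutions are real, so Lemma 1 gives the inequalities in every case. ∎

## 4. SHARPNESS FOR SQUARE MATRICES

We now construct general positive matrices with only $K_n+2$ real solutions. The plan is to turn (2) into the problem of finding a factor of degree $p=n-1$ of a polynomial $Q_\mu$ of degree $2p$. One further equation will tie the parameter $\mu$ to the sum of the roots of the factor. Lemma 2 ensures that a real factor can satisfy this equation only when $\mu$ is very small or very large. Small $\mu$ yields two solutions. For large $\mu$ no root is real, and a real factor must consist of $p/2$ conjugate pairs. This is where the parity of $n$ enters.

Fix $p\ge1$ and $0<\varepsilon<1/(4p)$. Put

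$$x_k=4^k\quad(1\le k\le p),\qquad y_1=x_1+1,\qquad y_k=x_k+\varepsilon\quad(2\le k\le p),$$

and let $g=\sum(y_k-x_k)$, so that $1\le g<5/4$. Define

$$X(t)=\prod_k(t-x_k),\qquad Y(t)=\prod_k(t-y_k),\qquad \psi(t)=\sum_k\Big(\frac1{t-y_k}-\frac1{t-x_k}\Big),$$

$$W=XY\psi=XY'-X'Y,\qquad Q_\mu=XY+\mu W.$$

The polynomial $W$ has degree $2p-2$ and leading coefficient $g$. Hence $Q_\mu$ is monic, and its roots sum to $\sum(x_k+y_k)$ for every $\mu$. For a monic polynomial $P$ of degree $p$, write

$$\sigma(P)=(\text{sum of the roots of }P)-\sum_kx_k.$$

For $2\le k\le p$, let $\Delta_k$ be the disc $|t-x_k|<1/(4p)$.

LEMMA 2. *If $\varepsilon$ is small enough, the following hold.*

(a) *$W>0$ on the real line. For $\mu>0$ the real roots of $Q_\mu$ lie in $\bigcup(x_k,y_k)$, and for large $\mu$ there are none.*

(b) *Each $\Delta_k$ contains exactly two roots of $W$, and exactly two of $Q_\mu$ for every $\mu\ge0$. No such root lies on its boundary.*

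(c) *Let $\mu\ge0$, and write $Q_\mu=q_1\cdots q_p$ with real monic quadratics, where $q_k$ has its roots in $\Delta_k$ for $k\ge2$. Let $P$ be a real monic factor of degree $p$. Then $|\sigma(P)|>1$ unless $P$ takes one root from each $q_k$. Moreover, $\sigma(P)=0$ only if $\mu=0$ and $P=X$.*

PROOF. (a) Since $x_1<y_1<x_2<\dots<y_p$, we have $X/Y=1+\sum c_k/(t-y_k)$ with every $c_k>0$. Differentiation gives

$$W=\sum_kc_k\big(Y/(t-y_k)\big)^2>0.$$

A real root of $Q_\mu$ with $\mu>0$ must therefore satisfy $XY<0$, which places it in one of the stated intervals. On their closures, $\mu W$ exceeds $|XY|$ for large $\mu$.

(b) The polynomial $Q_\mu/(1+\mu)$, read as $W$ at $\mu=\infty$, depends continuously on $\varepsilon\ge0$ and on $\mu$ in the compact interval $[0,\infty]$. At $\varepsilon=0$ it is

$$\frac{(t-x_1)(t-y_1)+\mu}{1+\mu}\prod_{k\ge2}(t-x_k)^2.$$

The first factor equals one at $\mu=\infty$. For finite $\mu$ its roots have real parts in $[x_1,y_1]$. Rouché's theorem now applies uniformly in $\mu$.

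(c) Call $\operatorname{Re}\tau-x_k$ the offset of a root $\tau$ of $q_k$. The offsets belonging to $q_2,\dots,q_p$ have absolute values totalling less than $1/2$. All $2p$ offsets sum to $g$, so the two belonging to $q_1$ have a sum between $1/2$ and $7/4$. These two are nonnegative, because the roots of $q_1$ either are conjugate or lie in $[x_1,y_1]$. Any sum of offsets is thus less than $9/4$ in absolute value.

Suppose that $P$ takes $n_k\in\{0,1,2\}$ roots from $q_k$. Then $\sigma(P)$ is $\sum(n_k-1)4^k$ plus a sum of offsets. Unless every $n_k=1$, the first sum is a nonzero multiple of four, and $|\sigma(P)|>1$.

If every $n_k=1$, the roots of $P$ are real, since $P$ is real and each disc is symmetric about the real axis. One lies in each $[x_k,y_k]$. Then $\sigma(P)=0$ forces $P=X$, and this forces $\mu=0$ by (a). ∎

Fix such an $\varepsilon$. For $\delta>0$, define a matrix of order $n=p+1$, with rows and columns numbered $0,\dots,p$, by

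$$a_{00}=\tfrac12,\qquad a_{i0}=a_{0j}=1,\qquad a_{ij}=1+\frac{\delta}{y_j-x_i}\qquad(1\le i,j\le p).\tag{7}$$

THEOREM 2. *Let $n\ge2$. For all sufficiently small $\delta>0$, the matrix (7) is positive and general, and $(A,\mathbf 1,\mathbf 1)$ has exactly $K_n+2$ real solutions, all simple.*

PROOF. Positivity is clear. To prove generality, note that a nonzero function $c_0+\sum_{i\in I}c_i/(t-x_i)$ has at most $|I|$ zeros, and at most $|I|-1$ if $c_0=0$. So the Cauchy matrix $C=(1/(y_j-x_i))$ is general, and it remains so when a row of ones is appended. By symmetry, the same is true for a column of ones.

Regard a minor of $A$ as a polynomial in $\delta$. If it does not use both row 0 and column 0, its leading coefficient is a minor of one of these matrices. If it uses both, its leading coefficient is half a minor of $C$, the empty minor being one. Hence no minor of $A$ vanishes for small $\delta>0$.

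We next reduce (2) to a single equation. Put $R=\sum_{i=0}^pr_i$ and $S=\sum_{j=0}^ps_j$, and let

$$F(t)=R+\delta\sum_{i=1}^p\frac{r_i}{t-x_i},\qquad G(t)=S+\delta\sum_{j=1}^p\frac{s_j}{y_j-t}.\tag{8}$$

For $i,j\ge1$, equations (2) say that $r_iG(x_i)=1$ and $s_jF(y_j)=1$. Comparing residues and values at infinity shows that they are equivalent to

$$FG=RS-\delta\psi.\tag{9}$$

The remaining equations are

$$r_0(S-s_0/2)=1,\qquad s_0(R-r_0/2)=1.\tag{10}$$

These give $r_0s_0\ne0$ and $r_0S=s_0R$. If one of $R,S$ vanished, both would, and $r_0s_0$ would be $-2$. The coefficient of $t^{-2}$ at infinity in (9) would then give $2\delta^2=-\delta g$, which is impossible.

We may therefore normalize by $R=1$ and put

$$z=r_0,\qquad \mu=-\delta/S\ne0,\qquad F=P/X,\qquad G=SP^*/Y,\tag{11}$$

where $P,P^*$ are monic of degree $p$. Equation (9) becomes $PP^*=Q_\mu$. Equations (10) become $s_0=zS$ and $2\mu=\delta z(z-2)$. The coefficient of $t^{-1}$ in $F$ gives $\sigma(P)=\delta(z-1)$. Eliminating $z$, we obtain

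$$PP^*=Q_\mu,\qquad \sigma(P)^2=\delta^2+2\delta\mu,\qquad\mu\ne0.\tag{12}$$

Conversely, suppose that (12) holds. Set $z=1+\sigma(P)/\delta$, $S=-\delta/\mu$, $r_0=z$ and $s_0=zS$, and read off the other multipliers from (8) and (11). The roots of $PP^*$ sum to $\sum(x_k+y_k)$, so the coefficients of $t^{-1}$ in $P/X$ and $P^*/Y$ are $-\sigma(P)$ and $\sigma(P)$. It follows that $\sum r_i=1$ and $\sum s_j=S$, and then (9) and (10) hold.

Real solutions of $(A,\mathbf 1,\mathbf 1)$ thus correspond one to one with real solutions of (12). These have $\mu\ge-\delta/2$. We count them in three ranges, separated by constants $0<\mu_0<\mu_1$ that do not depend on $\delta$.

*Case* (i): $|\mu|\le\mu_0$. The roots of $Q_0=XY$ are real and distinct. For small $\mu_0$, the monic factors of degree $p$ therefore form finitely many real analytic branches over this interval. By Lemma 2(c), we may choose $\mu_0$ so that $\sigma$ is bounded away from zero on every branch except the one through $X$. For small $\delta$, only that branch can satisfy (12).

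On it, the root near $x_k$ solves $1+\mu\psi=0$ and equals $x_k+\mu+O(\mu^2)$. So $\sigma=p\mu+O(\mu^2)$. After reducing $\mu_0$, we may use $\sigma$ as parameter and write $\mu=\sigma/p+\sigma^2h(\sigma)$, with $h$ analytic on a closed interval about zero. Putting $\sigma=\delta\zeta$ turns the middle equation of (12) into

$$\big(1-2\delta h(\delta\zeta)\big)\zeta^2-\frac2p\,\zeta-1=0.$$

Since $h$ is bounded, the roots $\zeta$ remain bounded as $\delta\to0$. On bounded sets the left side converges, together with its derivative, to $\zeta^2-2\zeta/p-1$. There are consequently exactly two real roots for small $\delta$. Both are simple and nonzero, so $\mu\ne0$.

*Case* (ii): $\mu\ge\mu_1$. Choose $\mu_1$ so that $Q_\mu$ has no real root in this range. If $p$ is odd, there is no real factor of degree $p$.

If $p$ is even, the real monic factors of degree $p$ are the $K_n$ products $\prod_{k\in I}q_k$ with $|I|=p/2$. Put $\nu=1/\mu$, and let $\sigma_I(\nu)$ be the value of $\sigma$ on such a product. By Lemma 2(b) and contour integration, the sum of the roots of $\nu XY+W$ in each $\Delta_k$ is analytic on $0\le\nu\le1/\mu_1$. So is the sum of the roots of $q_1$, because the total is constant. Thus $\sigma_I$ is analytic on this closed interval, and $|\sigma_I|\ge1$ there by Lemma 2(c).

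The equation to be solved is

$$\nu\big(\sigma_I(\nu)^2-\delta^2\big)=2\delta.$$

It forces $\nu=O(\delta)$. The left side vanishes at zero and, for small $\delta$, has derivative at least $1/2$ on a fixed neighbourhood of zero. Each $I$ therefore gives exactly one root, which is positive and simple. For either parity, this range contributes $K_n$ solutions.

*Case* (iii): $\mu_0\le\mu\le\mu_1$. The pairs $(\mu,P)$ with $P$ a real monic factor of degree $p$ form a compact set. By Lemma 2(c), $\sigma$ does not vanish on it. Hence (12) has no real solution here for small $\delta$.

We have found exactly $K_n+2$ real solutions, and it remains to check that they are simple as solutions of (2). Take a first-order change of $(r,s)$ that preserves (2) and $R=1$. The derivation of (12) used only polynomial identities and division by nonzero quantities, so the change preserves (12) to first order. In particular,

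$$\dot PP^*+P\dot P^*=\dot\mu W.$$

In Cases (i) and (ii), $P$ and $P^*$ are coprime. Since $\dot P,\dot P^*$ have degree less than $p$, they must be $\dot\mu$ times the derivatives of $P,P^*$ along the branch. The root of the scalar equation was simple, so $\dot\mu=0$. Thus $\dot P=\dot P^*=0$, and the formulas recovering the multipliers give $\dot r=\dot s=0$. ∎

The count persists for all real data near $(A,\mathbf 1,\mathbf 1)$. Indeed, the proof of Lemma 1 and compactness bound the solutions uniformly for nearby data. Every real solution of a nearby problem is therefore close to one of those just found, and the implicit function theorem supplies exactly one near each.

THEOREM 3. *For $n\ge2$, the least value $\rho(n)$ of $N(A,u,v)$ over general positive $n\times n$ matrices and positive marginals satisfies (1).*

PROOF. Theorem 2 gives $\rho(n)\le K_n+2$. By (4) and (6), $\rho(n)\ge K_n+2$ when $n$ is even or $n\equiv3\pmod4$, and $\rho(n)\ge K_n$ when $n\equiv1\pmod4$. In the last case $K_n+1$ is excluded, because $D$ and $K_n$ are even and nonreal solutions come in pairs. ∎

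## 5. UNIQUENESS WITHIN A SIGN PATTERN

Although uniqueness among real solutions fails, one might hope that prescribing the signs of the elements always restores it. For positive $A$, Bacharach's theorem says that it does when all the signs are positive. We now determine when it does for every pattern.

DEFINITION. A general matrix has *separable signs* if, for each $k$, there are signs $\alpha_I,\beta_J$ such that $\alpha_I\beta_J\det A_{IJ}>0$ whenever $|I|=|J|=k$.

Matrices with all minors positive are examples. The property is preserved when rows and columns are multiplied by nonzero real numbers.

THEOREM 4. *For general $A$, the following are equivalent.*

(a) *For all positive marginals, every solution is real.*

(b) *For all positive marginals, distinct real solutions have distinct sign patterns.*

(c) *$A$ has separable signs.*

PROOF. We first solve the problem $(A,e_1,e_1)$. Take $I\subseteq\{2,\dots,m\}$ and $J\subseteq\{2,\dots,n\}$ of equal size. Let $r$ and $s$ be supported on $\{1\}\cup I$ and $\{1\}\cup J$, and satisfy

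$$(A^Tr)_J=0,\qquad (As)_I=0,\qquad r_1=(As)_1=1.\tag{13}$$

By generality these conditions determine $r,s$, both supports are full, and $(As)_i\ne0$ for $i\notin I$. We obtain $\sum_k\binom{m-1}k\binom{n-1}k=D$ distinct real solutions. Hence all solutions are real and simple for positive marginals near $(e_1,e_1)$.

*(b) implies (a).* The real matrices $\hat rA\hat s$ with a fixed sign pattern and positive marginals form a manifold of dimension $m+n-1$, possibly empty. By (b), taking marginals is injective on it, so its image is open by invariance of domain. The image is also closed in the convex set of positive marginals, by Lemma 1 and the fact that solutions there have no zero element. A pattern that occurs once therefore occurs for all positive marginals. Near $(e_1,e_1)$ there are $D$ patterns, and (a) follows.

*(a) implies (c).* Take any $I,J$ of equal size, two rows $i,i'$ outside $I$, and two columns $j,j'$ outside $J$. Let $Z$ be the $2\times2$ Schur complement of $A_{IJ}$ on these rows and columns. Its cross ratio $\theta=z_{ij}z_{i'j'}/(z_{ij'}z_{i'j})$ has the sign of

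$$\det A_{I\cup i,J\cup j}\,\det A_{I\cup i',J\cup j'}\,\det A_{I\cup i,J\cup j'}\,\det A_{I\cup i',J\cup j}.\tag{14}$$

If $\theta<0$, the equation $b^2=\theta(1-b)^2$ has a nonreal root. The matrix with rows $(b,1-b)$ and $(1-b,b)$ has cross ratio $\theta$, so it is of the form $\hat rZ\hat s$. Extend $r,s$ to $I,J$ by requiring $(A^Tr)_J=0$ and $(As)_I=0$, and set their other elements to zero. This gives a nonreal solution of $(A,e_i+e_{i'},e_j+e_{j'})$. By Lemma 1, nearby positive marginals also have a nonreal solution, contrary to (a).

So (14) is always positive. If two row sets $K,K'$ differ by one exchange, the sign of $\det A_{KL}\det A_{K'L}$ is then unchanged by an exchange in $L$, and hence is independent of $L$. Chaining exchanges extends this to all $K,K'$ of equal size, which is (c).

*(c) implies (b).* We may assume $m\le n$. Let $B$ be a real solution with positive marginals, and put $M=\hat u^{-1/2}B\hat v^{-1}B^T\hat u^{-1/2}$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_m>0$. We use the compound-matrix argument of Gantmacher and Krein [4]. By (c) and the Cauchy–Binet formula, the matrix of $k\times k$ minors of $M$ is similar to a positive matrix through a diagonal matrix of signs. Its largest eigenvalue $\lambda_1\cdots\lambda_k$ is simple by Perron's theorem, so $\lambda_k>\lambda_{k+1}$ for each $k<m$. By (3), $B$ is simple.

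The number of real solutions with a given pattern is therefore locally constant, and hence constant, on the positive marginals. It suffices to prove (b) near $(e_1,e_1)$.

For positive marginals, $r_i$ and $(As)_i$ have the same sign. So on the branch issuing from (13), the $i$-th row multiplier has the sign of whichever of $r_i,(As)_i$ is nonzero in (13). Suppose that the branches for $(I,J)$ and $(I',J')$, issuing from $(r,s)$ and $(r',s')$, have the same pattern. Then

$$r_i(As')_i\ge0,\qquad r'_i(As)_i\ge0\qquad\text{for all }i,\tag{15}$$

and both products equal one for $i=1$. By Cramer's rule and (c), the signs of $r$ do not depend on which $|I|$ columns it annihilates. Likewise, the signs of $As$ do not depend on which $|I|+1$ columns support $s$.

If $|I|>|I'|$, we may thus make $r$ annihilate a set of columns containing $\{1\}\cup J'$ without disturbing (15). Then $r^TAs'=0$, which contradicts (15). By symmetry $|I|=|I'|$, and we may replace $J$ by $J'$ without disturbing (15). Now $r^TAs'=(A^Tr)_1s'_1$, and similarly for the other three pairings, so

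$$(r^TAs')(r'^TAs)=(r^TAs)(r'^TAs')=1.$$

Both factors on the left are at least one, and the first exceeds one if $I\setminus I'$ is nonempty. Hence $I=I'$. The transposed argument, applied to the original pairs, gives $J=J'$. ∎

## 6. SOME COROLLARIES

We close with some consequences of the bound and the construction. When $A$ may have negative elements, the minimum can be found exactly in every order.

COROLLARY 1. *For $n\ge2$, the least value of $N(A,u,v)$ over general real $n\times n$ matrices and positive marginals is $K_n$. In particular, every general matrix of odd order can be fitted to any positive marginals by real multipliers, and this fails in every even order.*

PROOF. Theorem 1 gives the lower bound. For the example, take the Cauchy matrix $C$ of Section 4 with $p=n$. Put $F=\sum r_i/(t-x_i)$ and $G=\sum s_j/(y_j-t)$. As in (9), equations (2) are equivalent to $FG=-V/(XY)$, where

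$$\frac V{XY}=\sum_j\frac{v_j}{t-y_j}-\sum_i\frac{u_i}{t-x_i}.\tag{16}$$

If $V$ has degree $2n-2$, the solutions are given by $F=P/X$ and $G=-P^*/Y$, where $PP^*=V$ and $P$ is monic of degree $n-1$. For unit marginals $V=W$, which by Lemma 2 has $n-1$ distinct pairs of nonreal roots. There are thus $D$ distinct solutions, of which exactly $K_n$ are real. ∎

The next two results show how badly uniqueness within a pattern can fail when the signs are not separable.

COROLLARY 2. *For each $n\ge2$ there are a general real $n\times n$ matrix and positive marginals for which all $D$ solutions are distinct and have positive multipliers.*

PROOF. In (16), let $V$ be monic with $2n-2$ distinct real roots, all less than $x_1$. The residues alternate in sign and sum to zero, so they define positive marginals. In each of the $D$ factorizations, $P$ and $P^*$ are positive at every $x_i$ and $y_j$. The signs of the multipliers are therefore the same in all solutions, and they can be absorbed into the rows and columns of $C$. ∎

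COROLLARY 3. *For odd $n\ge3$, the positive matrix of Theorem 2 has at least $K_n/2$ real solutions with unit marginals that share one sign pattern.*

PROOF. In Case (ii), $P$ and $P^*$ are positive on the real line and $S<0$. By (8) and (11), the pattern depends only on the sign of $z$. ∎

Finally, for long rectangular tables the bound accounts for nearly all the complex solutions.

COROLLARY 4. *For fixed $m$, the ratio $N(A,u,v)/D$ tends to one as $n\to\infty$, uniformly over general $m\times n$ matrices and positive marginals.*

PROOF. Both $D$ and $(-1)^{m-1}\chi(m,n)$ are polynomials in $n$ with leading term $n^{m-1}/(m-1)!$. Apply Theorem 1. ∎
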